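# Competitive Codes for Arbitrarily Varying Channels May Need Infinitely Many Input Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The competitive ratio of a rateless code for an arbitrarily varying channel (AVC) compares its expected decoding time with that of a code designed for the realized state sequence. Langberg and Sabag showed that one input distribution may fail to achieve the optimal ratio $\mathbf{CR}$, and asked whether some finite number $\ell$ of distributions suffices. We answer in the negative, working in the capacity regime, where the error probability vanishes subexponentially. For an explicit AVC with binary input, binary output and two states, the loss from using $\ell$ distributions is $\Theta(\ell^{-2})$. For a five-state AVC whose state is known to the decoder, every finite $\ell$ is again suboptimal. When delay is measured by a high-probability deadline, we also characterize the optimal ratio of every finite non-symmetrizable AVC and show that the loss is always $O(\ell^{-2})$.

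## I. Introduction

In the AVC model of Blackwell, Breiman and Thomasian [3], each transmitted symbol passes through one of the channels $\{W_s\}_{s\in\mathcal S}$, and no statistical law is assumed for the sequence of states. A fixed-rate code must be designed for the worst sequence [4], [5]. A rateless code lets the decoder stop early when the sequence is favorable. Rateless codes for AVCs have been studied with full or partial decoder state information (DSI) in [6], [7], and with feedback in, e.g., [8].

Langberg and Sabag proposed to evaluate rateless codes by their competitive ratio. For compound channels they gave an expression involving $|\mathcal S|$ input distributions [2]. For AVCs they showed that $\mathbf{CR}_1<\mathbf{CR}$ can hold, where $\mathbf{CR}_\ell$ is the best ratio of codes that use $\ell$ successive input distributions [1]. They left open whether $\mathbf{CR}_\ell=\mathbf{CR}$ for some finite $\ell$. We know of no later progress on this question.

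In this work, we extend their separation from $\ell=1$ to all $\ell$ on one fixed channel, and we find the exact order of the gap on that channel. We also obtain the separation for all $\ell$ with DSI, the setting of the example in [1].

Section II gives the model, Section III the question, and Section IV our results. The two separations are proved in Sections V and VI. The supporting statements are proved in the appendices.

## II. Model and problem definition

The alphabets $\mathcal X,\mathcal Y,\mathcal S$ are finite. Logarithms are binary, and $h$ is the binary entropy function. For distributions $p$ on $\mathcal X$ and $q$ on $\mathcal S$, let $I(p,q)$ be the mutual information of $W_q=\sum_sq(s)W_s$ with input $p$. It is concave in $p$ and convex in $q$. Let $C_s$ be the capacity of $W_s$, and let $C_{\min}$ and $C_{\max}$ be the extreme values of $C_s$. Put
$$C(q)=\sum_sq(s)C_s,\qquad g(q)=\max_pI(p,q),\qquad g_0=\min_qg(q).$$

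We consider *non-symmetrizable* AVCs: no channel $U$ satisfies $\sum_sU(s|x')W_s(y|x)=\sum_sU(s|x)W_s(y|x')$ for all $x,x',y$. For these, the capacity of deterministic block codes under average error equals $g_0$ and is positive [5]. In particular, $C_{\min}\ge g_0>0$. We model DSI by including the state in the output.

**• Rateless codes.** We use the codes of [1]. A deterministic encoder maps a uniform $k$-bit message to $\mathcal X^\infty$. The decoder decides at a stopping time $\tau$ of the outputs. There is no feedback or common randomness. The average error must be at most $\epsilon_k$ for every $\mathbf s\in\mathcal S^\infty$. The delay is $\tau_k(\mathbf s)=\mathbb E[\tau\mid\mathbf s]$, averaged over the message and the noise.

**• Competitive analysis.** Let $\tau_k^*(\mathbf s)$ be the least delay of a code with error $\epsilon_k$ that is designed for $\mathbf s$. Define
$$\mathbf{CR}=\sup_{(\epsilon_k)}\ \limsup_{k\to\infty}\ \sup_{\text{codes}}\ \inf_{\mathbf s}\frac{\tau_k^*(\mathbf s)}{\tau_k(\mathbf s)}.$$
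We work in the capacity regime, where $\epsilon_k\to0$ and $\log(1/\epsilon_k)=o(k)$. In this regime, uniformly in $\mathbf s$ (see Appendix C),
$$\tau_k^*(\mathbf s)=(1+o(1))\,n_k(\mathbf s),\qquad n_k(\mathbf s)=\min\Big\{n:\sum_{i\le n}C_{s_i}\ge k\Big\}.\tag{1}$$
The proofs in [1] use $n_k(\mathbf s)$ as the benchmark. If it is taken as the benchmark by definition, our results hold without the restriction on how fast $\epsilon_k$ vanishes.

We also consider a *deadline* variant, marked by a hat. In it, $\tau_k(\mathbf s)$ is replaced by the least $n$ with $\Pr(\tau>n\mid\mathbf s)\le\epsilon_k$.

## III. Main question

Following [1], let $\mathcal P_\ell$ be the set of sequences $(p_i)$ of input distributions that change at most $\ell-1$ times. A code with input marginals $(P_i)$ is *$\delta$-close* to $\mathcal P_\ell$ if some such sequence satisfies $\sum_{i\le n}\mathrm{TV}(P_i,p_i)\le\delta n$ for all $n$. Restricting to these codes and letting $\delta\to0$ defines $\mathbf{CR}_\ell$, and likewise $\widehat{\mathbf{CR}}_\ell$.

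We ask whether $\mathbf{CR}_1\le\mathbf{CR}_2\le\cdots$ reaches $\mathbf{CR}$ after finitely many steps, even if the number of steps may depend on the channel.

To study this, we measure time in units of $k$ channel uses. A *schedule* is a measurable function $p(t)$, $t\ge0$, whose values are input distributions. It is *$\ell$-step* if it is piecewise constant with at most $\ell$ pieces. A *profile* is a measurable function $q(t)$ whose values are state distributions. The clairvoyant time $r(q)$ is defined by $\int_0^{r(q)}C(q(t))\,dt=1$. It lies between $r_-=1/C_{\max}$ and $r_+=1/C_{\min}$. Let
$$A_{p,q}(t)=\int_0^tI(p(u),q(u))\,du,\qquad v_\beta(p)=\inf_qA_{p,q}(\beta r(q)),$$
$$\Gamma=\sup\{1/\beta:\ v_\beta(p)\ge1\text{ for some schedule }p\}.$$
Define $\Gamma_\ell$ in the same way using $\ell$-step schedules. Then $g_0/C_{\max}\le\Gamma_\ell\le\Gamma\le1$.

These are continuous-time forms of the max–min expressions in [1]. We do not assume that they bound the ratios $\mathbf{CR}_\ell$ and $\mathbf{CR}$ from above, since different messages may follow different schedules and the delay is averaged over messages. Lemma 3 below accounts for such codes.

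## IV. Main results

**Theorem 1.** *Consider the two-state AVC with $\mathcal X=\mathcal Y=\{0,1\}$ and*
$$W_\theta(1|x)=\theta+x/2,\qquad\theta\in\{0,\ 0.499\}.$$
*There are constants $\kappa,K>0$ such that, for every $\ell\ge1$,*
$$\frac{\kappa}{\ell^2}\le\mathbf{CR}-\mathbf{CR}_\ell\le\frac K{\ell^2}.$$
*The same bounds hold for the deadline variant.*

**Theorem 2.** *There is a five-state AVC with DSI for which $\mathbf{CR}_\ell<\mathbf{CR}$ for every $\ell\ge1$.*

The proofs show that both separations persist if the $\ell$ distributions may be interleaved arbitrarily.

**Theorem 3.** *For every finite non-symmetrizable AVC:*

*(a) $\Gamma-\Gamma_\ell\le K/\ell^2$ for all $\ell$, where $K$ depends only on the channel.*

*(b) $\mathbf{CR}_\ell\ge\Gamma_\ell$ and $\mathbf{CR}\ge\Gamma$.*

*(c) $\widehat{\mathbf{CR}}_\ell=\Gamma_\ell$ and $\widehat{\mathbf{CR}}=\Gamma$.*

Part (b) extends the asymptotic achievability result of [1, Theorem 2] to channels without DSI. By Theorem 1, the exponent in (a) is optimal.

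We use three lemmas. The first two are proved in Appendix A and the third in Appendix C. For $\beta\ge1$, put $\Lambda=\beta C_{\max}/C_{\min}$ and
$$\phi_\lambda(p)=\min_q\,[I(p,q)-\lambda C(q)],$$
$$F_p(r,\lambda)=\lambda+\int_0^r\phi_\lambda(p(t))\,dt+\int_r^{\beta r}\phi_0(p(t))\,dt,\qquad V_p(r)=\max_{0\le\lambda\le\Lambda}F_p(r,\lambda).$$

**Lemma 1.** *The function $V_p(r)$ is continuous in $r$ and concave in $p$, and $v_\beta(p)=\min_{r\in[r_-,r_+]}V_p(r)$. For $\beta=1/\Gamma$, the maximum of $v_\beta$ over schedules is attained and equals $1$.*

**Lemma 2.** *Let $\beta>0$, $\sigma\ge1$ and $\beta'=\beta\,(1+(\sigma-1)C_{\max}/C_{\min})$. The schedule $p'(t)=p(t/\sigma)$ satisfies $v_{\beta'}(p')\ge\sigma v_\beta(p)$.*

**Lemma 3.** *Fix $T,b>0$ and $\rho<1$. Suppose that for every schedule $p$ with at most $\ell$ values there is a profile $q$ with $r(q)\le T$ such that*
$$A_{p,q}(T)+g_0\,(b\,r(q)-T)\le1,\qquad\int_0^Tg(q(t))\,dt\le\rho.\tag{2}$$
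*Then $\mathbf{CR}_\ell\le1/b$. If the hypothesis holds for all schedules, then $\mathbf{CR}\le1/b$.*

## V. Proof of Theorem 1

We show that an optimal schedule must vary throughout some interval, and that strong concavity penalizes every approximation to it by finitely many values.

### A. Properties of the channel

Under any mixture of states, $\Pr(Y=1)$ is at most $0.499$ for input $0$ and at least $0.5$ for input $1$. Hence the AVC is non-symmetrizable. Identify an input distribution with $p=\Pr(X=1)$, and a state distribution with its mean $\theta\in[0,0.499]$. Then
$$I(p,\theta)=h(\theta+p/2)-(1-p)h(\theta)-p\,h(\theta+1/2).$$
This expression is invariant under $(p,\theta)\mapsto(1-p,\frac12-\theta)$. So $(\frac12,\frac14)$ is a saddle point, and
$$g_0=\phi_0(\tfrac12)=1-h(\tfrac14)<0.189.$$
State $0$ is a Z-channel of capacity $\log\frac54$. The other state has capacity $g(0.001)$, which is smaller by convexity of $g$, and is at least $I(0.4,0.001)\ge\log\frac54-0.6\,h(0.001)$. Thus
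$$0.315<C_{\min}<C_{\max}<0.322,$$
and $C(\theta)$ is affine and strictly decreasing.

A capacity-achieving distribution of a binary-input channel of positive capacity gives each input probability between $1/e$ and $1-1/e$ [9]. Hence $I(\cdot,\theta)$ is maximized inside $\Pi=[0.36,0.64]$. For $p\in\Pi$ we have $y=\theta+p/2\in[0.18,0.82]$, so
$$1\le-I_{pp}=\frac1{4y(1-y)\ln2}\le2.5,\qquad g(\theta)-I(p,\theta)\le1.25\,(0.28)^2<0.1.\tag{3}$$
In particular, $I(p,\theta)+p^2/2$ and $\phi_\lambda(p)+p^2/2$ are concave on $\Pi$.

Let $p\in\Pi$. Strict convexity of $-h''$ gives $I_{\theta\theta}>0$. Also $I_\theta\to-\infty$ as $\theta\to0$, while at $\theta=0.499$,
$$I_\theta\ge h'(0.82)-h'(0.499)+0.36\log999>0.$$
So for $\lambda\ge0$, the minimizer $\theta_\lambda(p)$ in the definition of $\phi_\lambda(p)$ is unique and interior. By the implicit function theorem, it is smooth in $(\lambda,p)$ and strictly decreasing in $\lambda$. Therefore $\phi_\lambda(p)$ is smooth and strictly concave in $\lambda$, with
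$$\partial_\lambda\phi_\lambda(p)=-C(\theta_\lambda(p))\in(-C_{\max},-C_{\min}).\tag{4}$$

Fix $\beta=1/\Gamma$ and $T=r_+>3$. The constant profile $\theta=\frac14$ shows that $g_0\beta T\ge1$. Hence
$$g_0(\beta r_--T)\ge T\,(C_{\min}^2/C_{\max}-g_0)>0.11\,T.\tag{5}$$

Call a schedule *normal* if it takes values in $\Pi$ and equals $\frac12$ after time $T$. For normal $p$ and any $b$ with $br_-\ge T$,
$$v_b(p)=\inf_q\,[A_{p,q}(T)+g_0(b\,r(q)-T)].\tag{6}$$
For other schedules, (6) holds with "$\le$", since a profile may use $\theta=\frac14$ after $T$. We *normalize* a schedule by projecting its values onto $\Pi$ on $[0,T]$ and using $\frac12$ afterwards. Projection does not decrease $I(p,\theta)$ for any $\theta$, so normalization does not decrease $v_\beta$. By Lemma 1, there is a normal $p^*$ with $v_\beta(p^*)=1$.

### B. The optimal schedule varies on an interval

Write $V=V_{p^*}$ and $Z=\{r\in[r_-,T]:V(r)=1\}$. This set of minimizers is compact and nonempty. Put
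$$D(\lambda,p)=\phi_\lambda(p)-\phi_0(p)+\beta g_0.$$
By (5), $F_{p^*}(r',\lambda)-F_{p^*}(r,\lambda)=\int_r^{r'}D(\lambda,p^*(t))\,dt$ for $r,r'\in[r_-,T]$.

The maximizer $\lambda(r)$ of $F_{p^*}(r,\cdot)$ is unique, and hence continuous in $r$. The difference $V(r')-V(r)$ lies between the values of the last integral at $\lambda=\lambda(r)$ and at $\lambda=\lambda(r')$. Summing over fine partitions gives
$$V(r')-V(r)=\int_r^{r'}D(\lambda(t),p^*(t))\,dt.\tag{7}$$

By (4), $\lambda(r_-)=\Lambda$ and $\lambda(T)=0$. Moreover, $D(0,p)=\beta g_0>0$ and $D(\Lambda,p)\le\beta(g_0-C_{\max})<0$. So $V$ strictly decreases near every point with $\lambda(r)=\Lambda$, and strictly increases near every point with $\lambda(r)=0$. It follows that every $r\in Z$ satisfies $r_-<r<T$ and $0<\lambda(r)<\Lambda$. The first-order condition in $\lambda$ then reads
$$\int_0^rC\big(\theta_{\lambda(r)}(p^*(t))\big)\,dt=1\qquad(r\in Z).\tag{8}$$

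**Claim 1.** *No schedule $p$ has $V_p>1$ throughout $Z$.*

*Proof.* Otherwise, $V_p-1$ has a positive lower bound on an open neighborhood of $Z$, and $V-1$ has a positive lower bound outside it. By concavity, $v_\beta((1-\xi)p^*+\xi p)>1$ for small $\xi>0$. This contradicts Lemma 1. ∎

**Claim 2.** *The schedule $p^*$ is a.e. constant on each component of $[0,T]\setminus Z$, and $Z$ is connected.*

*Proof.* Let $E\subset[0,T]$ be a closed interval disjoint from $Z$. Obtain $p$ by replacing $p^*$ on $E$ with its mean there. By (3), for every $\lambda$ this increases $\int_E\phi_\lambda$ by at least $d=\frac12\int_E(p^*-p)^2$. Each $r\in Z$ lies on one side of $E$, so $V_p(r)\ge1+d$. Claim 1 forces $d=0$.

Now suppose that $r<r'$ lie in $Z$ and that $(r,r')$ is disjoint from $Z$. Then $p^*$ is constant on this interval, so each $F_{p^*}(\cdot,\lambda)$ is affine on it and $V$ is convex on it. This gives $V\le1$ there, a contradiction. ∎

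**Claim 3.** *$Z$ is not a single point.*

*Proof.* Suppose $Z=\{r\}$, and let $\lambda=\lambda(r)>0$. By Claim 2, $p^*$ equals a constant $p_1$ on $(0,r)$ and a constant $p_2$ on $(r,T)$. By Claim 1, $p^*$ maximizes $F_p(r,\lambda)$. Hence $p_1$ maximizes $\phi_\lambda$ on $\Pi$, and $p_2=\frac12$ is the unique maximizer of $\phi_0$.

Since $r$ minimizes $V$, (7) gives $D(\lambda,p_1)\le0\le D(\lambda,\frac12)$. Therefore
$$\phi_\lambda(p_1)-\phi_\lambda(\tfrac12)\le\phi_0(p_1)-\phi_0(\tfrac12)\le0.$$
So $\frac12$ also maximizes $\phi_\lambda$. This implies $I_p(\frac12,\theta)=0$ at $\theta=\theta_\lambda(\frac12)<\theta_0(\frac12)=\frac14$. However, with $y=\theta+\frac14<\frac12$,
$$I_p(\tfrac12,\theta)=\int_0^{1/4}\!\big[2h'(y)-h'(y+u)-h'(y-u)\big]du=\int_0^{1/4}\!\Big[\log\frac{(1-y)^2}{y^2}-\log\frac{(1-y)^2-u^2}{y^2-u^2}\Big]du<0.$$
This is a contradiction. ∎

Thus $Z$ is an interval of length $|Z|>0$. Let $L$ be a Lipschitz constant for both $D(\lambda,p)$ and $C(\theta_\lambda(p))$ on $[0,\Lambda]\times\Pi$. Subtracting (8) at two points $r,r'\in Z$ gives
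$$C_{\min}|r-r'|\le TL\,|\lambda(r)-\lambda(r')|.$$
By (7), $D(\lambda(r),p^*(r))=0$ for almost all $r\in Z$. For two such points, (4) gives
$$C_{\min}|\lambda(r)-\lambda(r')|\le L\,|p^*(r)-p^*(r')|.$$
With $c=C_{\min}^2/(TL^2)$, we conclude that
$$|p^*(r)-p^*(r')|\ge c\,|r-r'|\qquad\text{for almost all }r,r'\in Z.\tag{9}$$

### C. The cost of using $\ell$ distributions

For a set $E\subset Z$ of positive measure and any constant $a$, (9) gives
$$\int_E(p^*-a)^2\ge\frac1{2|E|}\iint_{E\times E}(p^*(r)-p^*(r'))^2\,dr\,dr'\ge\frac{c^2|E|^3}{12}.$$
The last step holds because an interval has the least variance among sets of a given measure.

Let $p$ be normal, with at most $\ell$ values on $[0,T]$. Summing over its level sets gives $\|p-p^*\|_2^2\ge c^2|Z|^3/(12\ell^2)$. By (3), (6) and Lemma 1,
$$1\ge v_\beta\Big(\frac{p+p^*}2\Big)\ge\frac{v_\beta(p)+1}2+\frac{\|p-p^*\|_2^2}8.$$
Hence $v_\beta(p)\le1-2\eta$, where $\eta=c^2|Z|^3/(96\ell^2)$. Since $g_0r(q)\le1$, (6) gives $v_{\beta+\eta}(p)<1$.

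Now let $p$ be any schedule with at most $\ell$ values, let $\tilde p$ be its normalization, and put $b=\beta+\eta$. Since $v_b(\tilde p)<1$, some profile $q$ satisfies the first condition of (2) for $\tilde p$, and therefore also for $p$. By (3) and (5),
$$\int_0^Tg(q(t))\,dt\le A_{\tilde p,q}(T)+0.1\,T\le1-0.11\,T+0.1\,T<0.97.$$
Lemma 3 yields $\mathbf{CR}_\ell\le1/(\beta+\eta)$.

For unrestricted schedules, take $b<\beta$ close enough to $\beta$ that $g_0(br_--T)>0.11\,T$. Then $v_b(\tilde p)<v_\beta(\tilde p)\le1$ by (6), and the same argument gives $\mathbf{CR}\le1/b$. Letting $b\uparrow\beta$ and using Theorem 3, we obtain
$$\mathbf{CR}=\Gamma=\frac1\beta,\qquad\Gamma-\frac K{\ell^2}\le\Gamma_\ell\le\mathbf{CR}_\ell\le\frac1{\beta+c^2|Z|^3/(96\ell^2)}.$$
This proves Theorem 1. The deadline version follows from the same chain and Theorem 3(c). ∎

## VI. Proof of Theorem 2

With DSI, $I(p,q)$ is linear in $q$, so the preceding argument does not apply. Instead we construct a schedule with infinitely many phases of geometrically decreasing length.

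### A. The channel

The channel combines a four-language version of the bilingual speaker of [10], as modified in [1], [2], with a weak second component. Let $\mathcal S=\{0,1,2,3,4\}$, and fix a sufficiently small $\nu>0$. The input is $(a,u,w)\in\{1,2,3,4\}\times\{0,1\}^2$. The output consists of the state $s$ and two conditionally independent components.

- The first is $u$ if $a=s$, and a fair bit otherwise. It is then erased with probability $1-c_s$, where $(c_0,\dots,c_4)=(0,1,1,\frac23,\frac23)$.
- The second is $w$ if $s=0$, and $w$ multiplied by a fair bit otherwise. It is then erased with probability $1-\nu$.

Put $z=\Pr(w=1)$ and $J(z)=h(z/2)-z$. The function $J$ is maximized at $\frac25$. The mutual information in state $0$ is $\nu h(z)$. In state $s\ge1$ it is at most
$$c_s\Pr(a=s)+\nu J(z),\tag{10}$$
with equality when $a,u,w$ are independent and $u$ is uniform. So the *fast* states $1,2$, the *medium* states $3,4$, and state $0$ have capacities
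$$C_f=1+\nu J(\tfrac25),\qquad C_m=C_f-\tfrac13,\qquad C_0=\nu.$$

Since the output contains $s$, a symmetrizing $U(s|x)$ could not depend on $x$, and would be supported on states of capacity zero. Hence the AVC is non-symmetrizable. The uniform input achieves at least $\nu$ in every state, so $g_0=\nu$.

### B. The schedule

Let $T=1/C_m$ and $r_j=T\,(1-(1-C_m/C_f)^j)$ for $j\ge0$. For $j\ge1$, *phase $j$* is the interval $(r_{j-1},r_j]$. The profile $q^j$ is uniform on the medium states before phase $j$, uniform on the fast states during it, and equal to state $0$ afterwards. Since $C_mr_{j-1}+C_f(r_j-r_{j-1})=1$, we have $r(q^j)=r_j$. Also $r_1=r_-$.

Put $m_j=(3/5)^{j-1}$, and let $z_j$ maximize $\psi_j=m_jJ+(1-m_j)h$. Since $J'<h'$ on $[\frac25,\frac12]$, the $z_j$ increase strictly from $\frac25$ towards $\frac12$, and the numbers $d_j=J(z_j)-h(z_j)$ decrease.

For a parameter $B$, set $\beta=B/\nu$ and
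$$\lambda_j=\frac1{C_f}\sum_{i\ge0}(5C_f)^{-i}\Big(\frac15+B+\nu d_{j+1+i}\Big).$$
This sequence decreases and satisfies
$$C_f\lambda_j=\frac{1+\lambda_{j+1}}5+\nu d_{j+1}+B.\tag{11}$$

In phase $j$, the schedule $p^*$ uses the following input $p_j$. The components $a,u,w$ are independent, $u$ is uniform, and $z=z_j$. Each of $a=1,2$ has probability $(1+\lambda_j)/5$, and $a=3,4$ share the rest equally. After $T$, the schedule uses $p_\infty=\lim p_j$. Under $p_j$, the rates in the fast states, the medium states and state $0$ are
$$f_j=\frac{1+\lambda_j}5+\nu J(z_j),\qquad f_j-\frac{\lambda_j}3,\qquad\nu h(z_j).\tag{12}$$

Define $L_j(p)=A_{p,q^j}(T)+\nu(\beta r_j-T)$, and choose $B$ so that $L_1(p^*)=1$. By (12) this equation is affine in $B$, and as $\nu\to0$ its coefficients tend to those of $\frac14+\frac54B=1$. Thus $B\to\frac35$, and $\lambda_j\to1$ uniformly in $j$. For small $\nu$, the $p_j$ are therefore valid distributions, $\beta r_1>T$, and $\lambda_j\in[0,\Lambda]$. The three rates in (12) are then close to $\frac25$, $\frac1{15}$ and $0$.

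We now verify that $v_\beta(p^*)\ge1$. State $0$ attains the minimum in $\phi_0(p_i)$. It does not attain the minimum in $\phi_{\lambda_j}(p_i)$, where its value is near $0$ and the other values are near $-\frac35$. There, the medium value minus the fast value is $(\lambda_j-\lambda_i)/3$. So the medium states attain that minimum for $i\le j$, and the fast states attain it for $i\ge j$. Consequently,
$$F_{p^*}(r_j,\lambda_j)=L_j(p^*),\qquad F_{p^*}(r_{j+1},\lambda_j)=L_{j+1}(p^*).$$
Inside phase $j+1$, (11) gives
$$\partial_rF_{p^*}(r,\lambda_j)=f_{j+1}-\lambda_jC_f-\nu h(z_{j+1})+B=0.$$
By induction, $L_j(p^*)=1$ for all $j$, and $F_{p^*}(r,\lambda_j)=1$ on $[r_j,r_{j+1}]$. Letting $j\to\infty$ in this identity and in the last display gives $F_{p^*}(r,\lim_j\lambda_j)=1$ for all $r\ge T$. Lemma 1 and Theorem 3(b) now give $\mathbf{CR}\ge1/\beta$.

### C. Finitely many distributions fall short

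Give the profile $q^j$ weight $\mu_j=\frac25m_j$. These weights sum to $1$. During phase $j$, the total weights of the fast pair, the medium pair and state $0$ are $\frac25m_j$, $\frac35m_j$ and $1-m_j$. For any input with $x=\Pr(a\in\{1,2\})$, (10) bounds the weighted rate by
$$\frac25m_j\cdot\frac x2+\frac35m_j\cdot\frac{1-x}3+\nu\psi_j(z)=\frac{m_j}5+\nu\psi_j(z).$$
Equality holds for $p_j$, and $\psi_j''\le-1$. So every schedule $p$, with $w$-marginal $z(t)$, satisfies
$$\sum_j\mu_jL_j(p)\le1-\frac\nu2\sum_j\int_{r_{j-1}}^{r_j}(z(t)-z_j)^2\,dt.$$

Suppose that $p$ has at most $\ell$ values. Then one of $z_1,\dots,z_{\ell+1}$ is at distance at least $\frac12\min_{j\le\ell}(z_{j+1}-z_j)$ from every value of $z(t)$. The right side is therefore at most $1-\eta_\ell$, for some $\eta_\ell>0$ independent of $p$. Hence $L_j(p)\le1-\eta_\ell$ for some $j$.

Since $\nu r_j\le1$, this $q^j$ satisfies the first condition of (2) with $b=\beta+\eta_\ell$. It also satisfies $\int_0^Tg(q^j(t))\,dt\le\frac32(\frac12+\nu)<0.9$. By Lemma 3,
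$$\mathbf{CR}_\ell\le\frac1{\beta+\eta_\ell}<\frac1\beta\le\mathbf{CR}.\qquad∎$$

## VII. Conclusions

There are AVCs, with and without DSI, on which no finite number of input distributions attains the optimal competitive ratio. For our binary channel, the loss with $\ell$ distributions has exact order $\ell^{-2}$. Under the deadline criterion, no finite non-symmetrizable AVC has slower convergence. We have not determined whether this last statement also holds for expected delay.

## Appendix A: Schedules (Lemmas 1 and 2, Theorem 3(a))

*Proof of Lemma 1.* Let
$$G(r,q)=A_{p,q}(\beta r)+\Lambda\Big(1-\int_0^rC(q(t))\,dt\Big)_+.$$
If the expression in parentheses equals $d>0$, then $r(q)-r\le d/C_{\min}$, so $A_{p,q}(\beta r(q))-A_{p,q}(\beta r)\le\Lambda d$. Hence $\min_rG(r,q)=A_{p,q}(\beta r(q))$, attained at $r=r(q)$.

Write $\Lambda d_+=\max_{0\le\lambda\le\Lambda}\lambda d$. The resulting objective is convex in $q$ and affine in $\lambda$, which ranges over a compact interval. The minimax theorem, followed by pointwise minimization over $q(t)$, gives $\inf_qG(r,q)=V_p(r)$. This proves the formula for $v_\beta$ and the concavity in $p$. Continuity in $r$ follows from that of $F_p$.

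Let $\beta=1/\Gamma$. For $b\in(\beta,\beta+1]$, consider the schedules with $v_b(p)\ge1$, restricted to $[0,(\beta+1)r_+]$. These form nested, nonempty, closed, bounded, convex subsets of $L^2$. By weak compactness they have a common point $p$. Since $v_b(p)$ is continuous in $b$, we get $v_\beta(p)\ge1$. The same continuity shows that a value above $1$ would contradict the definition of $\Gamma$. ∎

*Proof of Lemma 2.* Given $q$, put $q'(t)=q(\sigma t)$. The profile $q$ accumulates capacity $\sigma$ at time $\sigma r(q')$. Hence
$$\sigma r(q')\le r(q)+\frac{\sigma-1}{C_{\min}}\le\frac{\beta'}\beta\,r(q).$$
It follows that $A_{p',q}(\beta'r(q))\ge A_{p',q}(\sigma\beta r(q'))=\sigma A_{p,q'}(\beta r(q'))\ge\sigma v_\beta(p)$. ∎

*Proof of Theorem 3(a).* Take $\beta=1/\Gamma$ and $p$ with $v_\beta(p)=1$. For each $r$, choose a maximizer $\lambda(r)$ of $F_p(r,\cdot)$. For $r<r'$, the difference $F_p(r',\lambda)-F_p(r,\lambda)$ strictly decreases in $\lambda$. Therefore $\lambda(r)$ is nonincreasing.

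Given $N$, choose $O(N)$ points of $[r_-,r_+]$, including its endpoints, such that consecutive points are at most $r_+/N$ apart and $\lambda(\cdot)$ varies by at most $\Lambda/N$ strictly between them. Add all their multiples by integer powers of $\beta$ that lie in $[r_-,\beta r_+]$. Since $\beta$ is fixed, the resulting grid still has $O(N)$ points. If $[a,b]\subset[r_-,r_+]$ is a cell of the grid, then so is $[\beta a,\beta b]$.

Let $\bar p$ equal the mean of $p$ on $[0,r_-]$ and on each cell, and be constant afterwards. By concavity, $F_{\bar p}(r,\lambda)\ge F_p(r,\lambda)$ at all grid points $r\le r_+$.

Fix a cell $[a,b]\subset[r_-,r_+]$. The limits $\lambda_a=\lambda(a+)$ and $\lambda_b=\lambda(b-)$ are maximizers at $a$ and $b$. So $F_{\bar p}(a,\lambda_a)\ge1$ and $F_{\bar p}(b,\lambda_b)\ge1$. The functions $F_{\bar p}(\cdot,\lambda_a)$ and $F_{\bar p}(\cdot,\lambda_b)$ are affine on the cell, and their slopes differ by at most $C_{\max}\Lambda/N$. For $r=(1-\alpha)a+\alpha b$ in the cell, it follows that
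$$V_{\bar p}(r)\ge(1-\alpha)F_{\bar p}(r,\lambda_a)+\alpha F_{\bar p}(r,\lambda_b)\ge1-\alpha(1-\alpha)(b-a)\frac{C_{\max}\Lambda}N.$$
Thus $v_\beta(\bar p)\ge1-O(N^{-2})$. Lemma 2 with $\sigma=1+O(N^{-2})$ gives an $O(N)$-step schedule of ratio $\Gamma-O(N^{-2})$. ∎

## Appendix B: Achievability (Theorem 3(b) and (c))

We combine threshold decoding with Ahlswede's elimination technique [4].

Take an $\ell$-step schedule with $v_\beta\ge1$, and fix $\xi>0$. Lemma 2 gives an $\ell$-step schedule $p$ with $v_{\beta'}(p)\ge1+3\xi$, where $\beta'=\beta+O(\xi)$. Put $H=\beta'r_+$. Partition $[0,H]$ into $N$ cells of length at most $\xi$, on each of which $p$ is constant. Scaling by $k$ turns the cells into blocks of channel uses.

Choose a finite set $\mathcal U$ of strictly positive channels such that every channel $W$ has some $U\in\mathcal U$ with $\max_xD_{\rm KL}(W(\cdot|x)\|U(\cdot|x))\le\xi/H$. For an input distribution $P$, write $\imath_U(x,y)=\log[U(y|x)/(PU)(y)]$. If $U$ corresponds to $W_q$, the mean of $\imath_U$ under $P$ and $W_q$ is
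$$I(P,q)-D_{\rm KL}(W_q\|U\mid P)+D_{\rm KL}(PW_q\|PU)\ge I(P,q)-\xi/H.\tag{13}$$

**Encoding.** The first $\lceil2\log k\rceil$ message bits select a codebook, and the remaining bits select a word in it. All symbols of all codebooks are drawn independently, with distribution $p(i/k)$ at position $i\le Hk$.

The codebook index is sent in a header that overwrites $O(\log k)$ positions, starting at position $\lceil\sqrt k\rceil$. Since $g_0>0$, there is a deterministic header code whose average error is $o(1)$ uniformly in the states [5].

**Decoding.** The decoder first recovers the index. The score of a word in a block is $\max_{U\in\mathcal U}\sum_i\imath_U(x_i,y_i)$, where $P$ is the input distribution of the block and header positions are omitted. The decoder stops at the first block end at which some word of the selected codebook has total score at least $(1+\xi)k$, and outputs such a word. It stops by time $Hk$ in any case.

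**Analysis.** Fix $\mathbf s$ and suppose that the correct codebook is used. A wrong word is independent of the output, so $\mathbb E\,2^{\text{score}}\le|\mathcal U|^N$ at each block end. The probability that any wrong word reaches the threshold is therefore at most $N|\mathcal U|^N2^{-\xi k}$.

Let $q$ be the profile given by the types of $\mathbf s$ in the blocks. Then $r(q)\le n_k(\mathbf s)/k+\xi+o(1)$. At the first cell end $t\ge\beta'r(q)$, we have $A_{p,q}(t)\ge1+3\xi$. By (13) and Hoeffding's inequality, the transmitted word reaches the threshold by then with probability $1-2^{-\Omega(k)}$. So, except with probability $2^{-\Omega(k)}$, decoding is correct and
$$\tau\le(\beta+O(\xi))\,n_k(\mathbf s).\tag{14}$$

There are at least $k^2$ independent codebooks. By Hoeffding's inequality, their average failure probability exceeds $k^{-1/4}$ with probability $2^{-\Omega(k^{3/2})}$. A union bound over the at most $|\mathcal S|^{Hk}$ state sequences shows that, with probability $1-o(1)$, the drawn code has failure probability $o(1)$ for all $\mathbf s$, header errors included. Since $\tau\le Hk$ always, (14) bounds both the expected delay, up to $o(k)$, and the deadline.

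Finally, fix $\delta>0$. With probability $1-o(1)$, the marginal at every non-header position $i\le Hk$ is within $\delta/2$ of $p(i/k)$, since it is an average of $2^k$ independent symbols. Later positions can be filled in with the same property. The header adds only $O(\log k)$ to the sum of the distances, and only for $n\ge\sqrt k$. So the code is $\delta$-close to $\mathcal P_\ell$ for large $k$.

Letting $\xi\to0$ gives $\mathbf{CR}_\ell\ge\Gamma_\ell$ and $\widehat{\mathbf{CR}}_\ell\ge\Gamma_\ell$. Part (a) then gives $\mathbf{CR}\ge\Gamma$ and $\widehat{\mathbf{CR}}\ge\Gamma$. ∎

## Appendix C: Converse (Lemma 3 and Theorem 3(c))

**A strong converse.** We recall Wolfowitz's argument. Consider $n=O(k)$ uses of independent channels $W^{(i)}$ whose capacities sum to at most $\rho k+O(1)$, with $\rho<1$ fixed. Let $Q_i$ be the capacity-achieving output distribution of $W^{(i)}$, mixed with weight $\xi$ of the uniform distribution. For each input word, the sum $\sum_i\log[W^{(i)}(Y_i|x_i)/Q_i(Y_i)]$ has mean at most $\rho k-n\log(1-\xi)+O(1)$ and variance $O(k)$. The probability of decoding correctly is at most $2^{-\xi k}$ plus the probability that this sum, for the transmitted word, exceeds $(1-\xi)k$. For small fixed $\xi$, this is $o(1)$ uniformly.

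Applied at time $\lfloor(1-\zeta)n_k(\mathbf s)\rfloor$ for any fixed $\zeta>0$, this proves the lower bound in (1). For the upper bound, use a random block code of length $\lceil(1+\zeta)n_k(\mathbf s)\rceil$ with capacity-achieving inputs. Threshold decoding gives error $2^{-\Omega(k)}\le\epsilon_k$.

**Random states.** Consider codes with ratio at least $\alpha>0$ for infinitely many $k$, each $\delta$-close to a sequence $(p_i)$. Put $p(t)=p_{\lceil kt\rceil}$. For unrestricted codes, take $p_i=P_i$ and $\delta=0$.

Given a profile $q$, which may depend on $k$, let $q_i$ be its mean on $((i-1)/k,i/k]$. Draw the states $S_i\sim q_i$ independently. The error probability remains at most $\epsilon_k$. Convexity in $q$ and uniform continuity in $p$ give
$$\sum_{i\le n}I(P_i,q_i)\le kA_{p,q}(n/k)+n\,\omega(\delta),\tag{15}$$
where $\omega$ is a concave modulus of continuity, so $\omega(\delta)\to0$ as $\delta\to0$.

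By Chebyshev's inequality, $n_k(\mathbf S)\le kr(q)+o(k)$ with probability $1-o(1)$, uniformly in $q$. The same bound holds in expectation, since $n_k(\mathbf S)\le\lceil kr_+\rceil$.

*Proof of Lemma 3.* Choose $q$ as in (2), and after time $T$ reset it to a minimizer of $g$. This does not change $r(q)$. Put $n=\lceil kT\rceil$. By convexity, $\sum_{i\le n}g(q_i)\le\rho k+O(1)$. The strong converse and $\epsilon_k\to0$ imply $\Pr(\tau\le n)=o(1)$.

Replace all outputs after time $\max(\tau,n)$ by a dummy symbol, and expand the information between the message and the resulting sequence by the chain rule. Term $i\le n$ is at most $I(P_i,q_i)$. For $i>n$, the event $\{\tau\ge i\}$ is determined by the past, so term $i$ is at most $g_0\Pr(\tau\ge i)$. Fano's inequality and (15) give
$$k-o(k)\le kA_{p,q}(T)+kT\omega(\delta)+g_0\,\mathbb E(\tau-n)_+.$$
Together with (2), this yields
$$\mathbb E\tau\ge n\Pr(\tau>n)+\mathbb E(\tau-n)_+\ge k\,\big(b\,r(q)-T\omega(\delta)/g_0\big)-o(k).$$
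On the other hand, (1) gives $\alpha\,\mathbb E\tau\le kr(q)+o(k)$. Since $r(q)\ge r_->0$, letting $k\to\infty$ and then $\delta\to0$ proves the lemma. ∎

*Converse in Theorem 3(c).* Let $0<\beta<1/\Gamma_\ell$. By Lemma 2, the supremum of $v_\beta$ over $\ell$-step schedules is below $1$. So there is $\eta>0$ such that each such $p$ has a profile $q$ with $A_{p,q}(\beta r(q))\le1-\eta$.

Suppose that the deadline ratio is at least $\alpha>1/\beta$. Under the random states, $\tau\le\lfloor k\beta r(q)\rfloor$ with probability $1-o(1)$. Fano's inequality and (15) then give $1\le1-\eta+\beta r_+\omega(\delta)$, which fails for small $\delta$. Hence $\widehat{\mathbf{CR}}_\ell\le\Gamma_\ell$. The same argument with unrestricted schedules gives $\widehat{\mathbf{CR}}\le\Gamma$. ∎

## Appendix D: The example of Langberg and Sabag

For the DSI channel of [1], the max–min expression was bounded there between $11/24$ and $1/2$. We show that $\Gamma=\Gamma_3=17/36$. So three steps are optimal among schedules for that channel, which is why we used new examples.

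The two states have capacities $1$ and $\frac12$. Their rates are at most $1-p$ and $p/2$, where $p=\Pr(X\in\{1,2\})$, and both bounds are attained by the symmetric inputs used in [1].

*Lower bound.* Put $u=1-3p/2$ and $\beta=36/17$. Take $u=9/17$ on $[0,1]$, $u=6/17$ on $(1,\frac32]$, and $u=0$ afterwards. The rate in state $2$ is $(1-u)/3$, and state $1$ adds $u$ to it. A profile with $r(q)=r\in[1,2]$ gives state $1$ total weight $2-r$ on $[0,r]$. Since $u$ is nonincreasing and has integral $12/17$,
$$A_{p,q}(\beta r)\ge\frac{\beta r-12/17}3+\int_{2r-2}^ru(t)\,dt.$$
The right side equals $1$ on $[1,\frac74]$ and increases afterwards. Hence $\Gamma_3\ge17/36$.

*Upper bound.* Consider three profiles that use state $1$ on $[0,1]$, $[1,\frac32]$ and $[\frac32,\frac74]$ respectively. Each uses state $2$ elsewhere on $[0,\frac74]$ and the mixture $(\frac13,\frac23)$ afterwards. Their clairvoyant times are $1$, $\frac32$ and $\frac74$. For any schedule, their three rates sum to at most $1$ before time $\frac74$, and each rate is at most $\frac13$ afterwards. If $v_\beta(p)\ge1$ with $\beta\ge\frac74$, summing the three constraints gives
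$$3\le\frac\beta3\Big(1+\frac32+\frac74\Big).$$
Thus $\beta\ge36/17$. Since $v_\beta$ is nondecreasing in $\beta$, values below $\frac74$ are excluded as well. ∎
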